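\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Bag}{\mathcal{B}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\hearts}{\heartsuit}
\newcommand{\At}{\mathsf{At}}
\newcommand{\GSat}{\mathsf{GSat}}
\newcommand{\mSat}{\mu\mathsf{Sat}}
\newcommand{\mGSat}{\mu\mathsf{GSat}}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\loc}{\mathsf{loc}}
\newcommand{\Args}{\mathsf{Args}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\tgt}{\mathsf{tgt}}
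\newcommand{\rt}{\mathsf{root}}
\newcommand{\px}{\mathsf{proxy}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\rk}{\mathsf{rank}}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\Roles}{\mathsf{Roles}}
\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title[Eliminating Fixpoints from Coalgebraic $\mu$-Calculi]
{Eliminating Fixpoints from Coalgebraic $\mu$-Calculi\\ with a Support Modality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Satisfiability in a coalgebraic $\mu$-calculus is known to be in
\ExpTime{} if its strict one-step satisfiability problem is. We weaken
this hypothesis to one that is both necessary and sufficient for all
logics that have infinitely many propositional atoms and a
\emph{support modality}, that is, a normal box that delimits the
successors visible to the other modalities. For such logics,
satisfiability in the full $\mu$-calculus is polynomial-time equivalent
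to satisfiability of fixpoint-free formulae under global assumptions.
Every logic can be extended with a support modality in a way that
preserves the one-step criterion, so the known bound follows. We
construct a logic that meets the new criterion but not the old one, and
a logic without a support modality for which the equivalence fails;
neither construction needs a complexity-theoretic assumption. Our
reduction admits non-monotone modalities on closed arguments, and
extends to satisfiability over models with a symmetric successor
relation. As applications, we obtain exponential-time upper bounds for
the Presburger $\mu$-calculus with converse over locally finite Kripke
models, and for the two-valued probabilistic $\mu$-calculus with
polynomial inequalities over random walks on possibly infinite weighted
undirected graphs.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

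Fixpoint operators turn a logic of single transitions into a logic of
long-term behaviour. The \emph{coalgebraic $\mu$-calculus}~\cite{CKP11}
carries out this extension once for many kinds of systems, including
relational, weighted, probabilistic, and game-based ones. The kind of
system is described by a set functor, and the modalities by predicate
liftings. A central question is which property of the modalities
determines the complexity of the resulting fixpoint logic.

The most general answer we know of is due to Hausmann and
Schr\"oder~\cite[Theorem~6.5]{HS24}: for monotone modalities, the
$\mu$-calculus is decidable in exponential time if the \emph{strict
one-step satisfiability problem} is. This problem asks whether a list of
modal constraints can be met over a given set of successor types. The
set may be exponentially large, and is not counted in the size of the
input. The criterion thus demands an efficient algorithm for all such
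sets, although most of them cannot be described by any short formula.

In the present paper we give an exact criterion. It applies to logics
with infinitely many propositional atoms and a \emph{support modality},
a normal box~$\Box$ such that whenever $\Box S$ holds, the other
modalities disregard everything outside~$S$. Relational, graded,
probabilistic, and alternating-time logics all have such a modality.
Our main result (Theorem~\ref{thm:main}) says that for every logic of
this kind,
\begin{quote}
\emph{satisfiability in the $\mu$-calculus and satisfiability of
fixpoint-free formulae under global assumptions are equivalent under
polynomial-time many-one reductions.}
\end{quote}
No complexity assumption on the modalities is made, and the reductions
do not depend on the functor. In particular, the $\mu$-calculus is in
\ExpTime{} if and only if reasoning with global assumptions in the
underlying modal logic is. The same holds for any other class closed
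under polynomial-time reductions.

A support modality can be added to any logic without affecting the
one-step criterion, so the theorem of Hausmann and Schr\"oder follows in
its full generality (Corollary~\ref{cor:hs}). The improvement is strict:
there is a monotone logic with a support modality whose $\mu$-calculus
is in \ExpTime{} while its strict one-step problem is not
(Theorem~\ref{thm:strict}). Moreover, the support modality cannot be
omitted from the main result: without it, a single least fixpoint can
take a logic out of \ExpTime{} (Theorem~\ref{thm:nosupport}).

We also strengthen the conclusion in two ways. First, modalities need to
be monotone only in those arguments that contain free fixpoint
variables. This admits, for instance, comparisons of probabilities,
which are excluded in~\cite{HS24}. Second, given a support modality, the
reduction extends to satisfiability over \emph{symmetric} models, in
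which every transition can be traversed backwards. We deduce that the
$\mu$-calculus with Presburger constraints on both successors and
predecessors is \ExpTime-complete over locally finite Kripke models, and
that the probabilistic $\mu$-calculus with polynomial inequalities is in
\ExpTime{} over random walks on weighted undirected graphs
(Proposition~\ref{prop:instances}). In both cases models may be
infinite. To our knowledge, these two bounds are new.

\para{Overview of the material}
Section~\ref{sec:prelims} fixes the logical setting and introduces
support modalities. In Section~\ref{sec:traces} we study \emph{trace
specifications}, which combine a fixpoint-free global assumption with a
parity condition on all traces, and show that the parity condition can
be replaced with polynomially many counter bits.
Sections~\ref{sec:games} and~\ref{sec:sym} translate the $\mu$-calculus
into trace specifications, over arbitrary and over symmetric models,
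respectively. Section~\ref{sec:complexity} contains the main theorem and
its applications, and Section~\ref{sec:separation} the two separating
examples.

\para{Related Work}
Exponential-time bounds for coalgebraic $\mu$-calculi were first
obtained from tractable sets of tableau rules~\cite{CKP11,FLV10}; these
bounds are subsumed by~\cite{HS24}. Kupke, Pattinson and
Schr\"oder~\cite{KPS22} use the strict one-step criterion for
fixpoint-free, not necessarily monotone logics with global assumptions.
We reuse their elimination procedure, which goes back to
Pratt~\cite{Pra79}, and their one-step bounds for arithmetic modalities.
In these works the bounds with and without fixpoints are derived
separately from a common hypothesis, whereas we reduce one problem to
the other.

Certifying parity conditions by ranks is
classical~\cite{SE89,Jur00}, and has been used to turn parity games into
safety games~\cite{BJW02}, to remove fixpoint alternation in model
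checking~\cite{BKV04}, and in coalgebraic model checking~\cite{HSC16}.
The idea of using determinization only to bound the ranks comes from
Kupferman and Vardi~\cite{KV05}, and also underlies bounded
synthesis~\cite{SF07}. What we add is an encoding of the ranks, of
polynomial size, within an arbitrary modal logic with a support
modality.

Our treatment of symmetric models uses Vardi's method of summarizing
detours in trees~\cite{Var98}. The graded $\mu$-calculus with converse
is \ExpTime-complete~\cite{BLMV08}. Presburger constraints with converse
but without fixpoints were shown to be decidable in~\cite{BOPT21} and
\ExpTime-complete in~\cite{BF22,LT24}. Presburger fixpoint logic over
finite trees is treated in~\cite{SSM08}.

\section{The Coalgebraic \texorpdfstring{$\mu$}{mu}-Calculus and Support Modalities}
\label{sec:prelims}

We use the framework of~\cite{CKP11,HS24}, with two changes:
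propositional atoms are always available, and monotonicity is required
only where fixpoint formation needs it.

\para{Coalgebraic logic}
A \emph{logic}~$\Lambda$ consists of a set functor~$F$ and a set of
\emph{modalities} of finite arity, coded as strings. An $n$-ary
modality~$\hearts$ is interpreted by a \emph{predicate lifting}. This is
a relation $t\models\hearts(A_1,\dots,A_n)$ between elements $t\in FX$
and subsets $A_i\subseteq X$, given for every set~$X$, such that
\begin{equation}\label{eq:nat}
  Fg(t)\models\hearts(B_1,\dots,B_n)\quad\text{iff}\quad
  t\models\hearts(g^{-1}[B_1],\dots,g^{-1}[B_n])
\end{equation}
for all $g\colon X\to Y$ and $B_i\subseteq Y$ (\emph{naturality}). Some
argument positions of~$\hearts$ are declared \emph{monotone}, and the
lifting must be monotone in each of them. The other positions are
\emph{rigid}. Every modality has a dual~$\overline\hearts$ with the same
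monotone positions, where $t\models\overline\hearts(A_1,\dots,A_n)$ iff
$t\not\models\hearts(X\setminus A_1,\dots,X\setminus A_n)$. Arities,
duals and monotone positions are assumed to be computable in polynomial
time. A logic is \emph{monotone} if it has no rigid positions; this is
the case considered in~\cite{HS24}.

\para{The coalgebraic $\mu$-calculus}
Fix a countably infinite set~$\At$ of atoms~$p$, and an infinite supply
of fixpoint variables~$X$. Formulae are generated by
\[
  \phi::=\bot\mid\top\mid p\mid\neg p\mid X\mid\phi\land\phi\mid
  \phi\lor\phi\mid\hearts(\phi,\dots,\phi)\mid\mu X.\,\phi\mid\nu X.\,\phi,
\]
where arguments in rigid positions must be closed. Guardedness is not
required. We call $p$ and $\neg p$ \emph{literals}. Negation of closed
formulae is defined by dualization, which provides the other Boolean
connectives. The size of a formula includes the codes of its modalities.

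A \emph{model} $M=(C,\xi,V)$ consists of a coalgebra
$\xi\colon C\to FC$ and a valuation $V\colon C\to\Pow(\At)$. Extensions
$\sem\phi\subseteq C$ are defined as usual, with $\mu$ and~$\nu$
denoting least and greatest fixpoints and with
\[
  \sem{\hearts(\phi_1,\dots,\phi_n)}=
  \{x\in C\mid\xi(x)\models\hearts(\sem{\phi_1},\dots,\sem{\phi_n})\}.
\]
We write $x\models\phi$ for $x\in\sem\phi$.

\begin{defi}[Satisfiability problems]
A model \emph{satisfies} a pair $(\phi,\psi)$ of closed formulae if the
\emph{global assumption}~$\phi$ holds in all states and~$\psi$ holds in
some state. The problem $\mGSat(\Lambda)$ asks whether a given pair is
satisfied by some model. Its restriction to $\phi=\top$ is
$\mSat(\Lambda)$, and its restriction to fixpoint-free $\phi,\psi$ is
$\GSat(\Lambda)$.
\end{defi}

\begin{lem}[Invariance]\label{lem:inv}
Let $(C',\xi',V')$ and $(C,\xi,V)$ be models, possibly over different
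functors, and let~$\chi$ be a closed formula whose modalities are
interpreted in both. Let $h\colon C'\to C$ preserve the truth values of
the atoms in~$\chi$, and suppose that
\[
  \xi'(x)\models\hearts(h^{-1}[A_1],\dots,h^{-1}[A_n])\quad\text{iff}\quad
  \xi(h(x))\models\hearts(A_1,\dots,A_n)
\]
for all $x\in C'$, all $A_i\subseteq C$ and all~$\hearts$ in~$\chi$.
Then $x\models\chi$ iff $h(x)\models\chi$.
\end{lem}
\begin{proof}
By induction on subformulae, $h^{-1}$ commutes with taking extensions,
where the values of free variables are also pulled back along~$h$. The
hypothesis is the modal case. For fixpoints, use induction on ordinal
approximants and the fact that $h^{-1}$ preserves all unions and
intersections.
\end{proof}

\noindent By~\eqref{eq:nat}, the displayed condition holds whenever~$h$
is a coalgebra morphism, i.e.\ $Fh\circ\xi'=\xi\circ h$.

\para{Support modalities}
The following notion isolates the properties of the relational box that
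we need.

\begin{defi}[Support modality]\label{def:support}
A unary monotone modality~$\Box$ of~$\Lambda$ is a \emph{support
modality} if the following hold for all sets~$X$ and all $t\in FX$.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} We have $t\models\Box X$, and if $t\models\Box A$ and
  $t\models\Box B$, then $t\models\Box(A\cap B)$.
\item\label{S2} If $t\models\Box S$ and $A_i\cap S=B_i\cap S$ for
  all~$i$, then $t\models\hearts(A_1,\dots,A_n)$ iff
  $t\models\hearts(B_1,\dots,B_n)$, for every modality~$\hearts$.
\end{enumerate}
The least set~$S$ such that $t\models\Box S$, if it exists, is the
\emph{support} of~$t$. A model is \emph{symmetric} if every $\xi(x)$ has
a support $N(x)$, and $y\in N(x)$ implies $x\in N(y)$. The problem
$\mGSat^\sym(\Lambda)$ asks whether a given pair $(\phi,\psi)$ is
satisfied by some symmetric model.
\end{defi}

\begin{exa}[Support modalities]
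In relational modal logic, the usual box is a support modality. In
graded and Presburger logics, take `no successor lies outside~$A$'; in
probabilistic logics, `$A$ has probability~$1$'; and in
alternating-time logic, `the empty coalition can enforce~$A$'. The
modalities of monotone neighbourhood logic violate~\ref{S1}.
\end{exa}

\begin{lem}[Supports]\label{lem:supp}
Let $\Box$ be a support modality, let $t\in FX$, and let
$g\colon X\to Y$.
\begin{enumerate}
\item If $X$ is finite, then $t$ has a support.
\item If $t\models\Box S$, then $Fg(t)\models\Box g[S]$. If $S$ is the
  support of~$t$, then $g[S]$ is the support of~$Fg(t)$.
\item Suppose that $t\models\Box S$, and that for all $y\in S$ and
  all~$i$, we have $y\in A_i$ iff $g(y)\in B_i$. Then
  $t\models\hearts(A_1,\dots,A_n)$ iff
  $Fg(t)\models\hearts(B_1,\dots,B_n)$.
\end{enumerate}
\end{lem}
\begin{proof}
Claim~(1) follows from~\ref{S1}. For~(2), note that $Fg(t)\models\Box B$
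iff $t\models\Box g^{-1}[B]$, and that $S\subseteq g^{-1}[B]$ iff
$g[S]\subseteq B$. Claim~(3) combines~\ref{S2} and~\eqref{eq:nat}.
\end{proof}

\begin{lem}[Internalizing global assumptions]\label{lem:intern}
If $\Box$ is a support modality, then $(\phi,\psi)$ is satisfiable iff
$\psi\land\nu X.\,(\phi\land\Box X)$ is satisfiable.
\end{lem}
\begin{proof}
If $\phi$ holds everywhere, then so does $\nu X.\,(\phi\land\Box X)$,
by~\ref{S1}. Conversely, let~$D$ be the extension of this fixpoint in a
model $(C,\xi,V)$, and suppose that~$D$ contains a state
satisfying~$\psi$. Every $x\in D$ satisfies~$\phi$, and
$\xi(x)\models\Box D$. Pick $g\colon C\to D$ that is the identity
on~$D$, and equip~$D$ with the transitions $Fg(\xi(x))$ and the
restricted valuation. By Lemma~\ref{lem:supp}(3), Lemma~\ref{lem:inv}
applies to the inclusion $D\to C$. Hence the model on~$D$ satisfies
$(\phi,\psi)$.
\end{proof}

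\begin{defi}[Adding a support modality]
For any logic~$\Lambda$, let $\Lambda^\Box$ be the extension
of~$\Lambda$ with a fresh modality~$\Box$ and its dual, interpreted over
the functor
\[
  F^\Box X=\{(S,t)\mid S\subseteq X,\ t\in FS\},\qquad
  F^\Box g(S,t)=(g[S],Fg_S(t)),
\]
where $g_S\colon S\to g[S]$ restricts~$g$. We put $(S,t)\models\Box A$
iff $S\subseteq A$, and $(S,t)\models\hearts(A_1,\dots,A_n)$ iff
$t\models\hearts(A_1\cap S,\dots,A_n\cap S)$ for $\hearts$
in~$\Lambda$.
\end{defi}

\begin{lem}[Conservativity]\label{lem:cons}
The modality $\Box$ is a support modality of $\Lambda^\Box$. A pair of
$\Lambda$-formulae is satisfiable over~$F$ iff it is satisfiable
over~$F^\Box$.
\end{lem}
\begin{proof}
Naturality, \ref{S1} and~\ref{S2} are immediate from the definition. To
convert models, replace $t\in FC$ with $(C,t)$, and conversely replace
$(S,t)\in F^\Box C$ with $F\iota(t)$, where $\iota\colon S\to C$ is the
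inclusion. In both cases Lemma~\ref{lem:inv} applies to the identity map
on~$C$.
\end{proof}

\noindent\emph{Throughout Sections~\ref{sec:traces}--\ref{sec:sym}, we
fix a logic~$\Lambda$ with a support modality~$\Box$.}

\section{Trace Specifications and Counters}\label{sec:traces}

Both of our reductions pass through the intermediate problem defined in
this section. A formula is \emph{shallow} if it is a Boolean combination
of atoms and formulae $\hearts(\gamma_1,\dots,\gamma_n)$ with
propositional~$\gamma_i$. In a graph whose edges carry \emph{priorities}
from a finite subset of~$\mathbb N$, a path is \emph{bad} if it is
infinite and the largest priority occurring infinitely often on it is
odd.

\begin{defi}[Trace specifications]
A \emph{trace specification}~$T$ consists of a shallow formula~$\Phi$, a
propositional formula~$\Psi$, a finite set~$Q$, and finite sets of
\emph{local rules} and \emph{step rules}. A rule of either kind is a
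tuple $(q,\gamma,c,q')$ with $q,q'\in Q$, a propositional
\emph{guard}~$\gamma$, and a priority $c\in\mathbb N$.

Given a model $M=(C,\xi,V)$ and a relation $R\subseteq C\times C$, the
\emph{trace graph} has vertex set $C\times Q$. A local rule
$(q,\gamma,c,q')$ contributes an edge $(x,q)\to(x,q')$ of priority~$c$
whenever $x\models\gamma$. A step rule $(q,\gamma,c,q')$ contributes an
edge $(x,q)\to(y,q')$ of priority~$c$ whenever $y\in R(x)$ and
$y\models\gamma$. We call $(M,R)$ a \emph{solution} of~$T$ if~$M$
satisfies $(\Phi,\Psi)$, we have $\xi(x)\models\Box R(x)$ for all~$x$,
and the trace graph has no bad path.
\end{defi}

We use two standard facts. First, a nondeterministic B\"uchi automaton
with~$m$ states, over any finite alphabet, has an equivalent
deterministic parity automaton with $2^{\mathcal O(m\log m)}$
states~\cite{Pit07}. Second, in a parity game with finitely many
priorities, on an arena of any cardinality, each player has a
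history-free strategy that wins from all positions of their winning
region~\cite{EJ91,Zie98}. In our games, a player who cannot move loses,
and~$\exists$ wins an infinite play iff the largest priority seen
infinitely often is even. The next lemma adapts the usual
automata-theoretic proof of the small model property
(cf.~\cite{SE89,HS24}).

\begin{lem}[Small solutions]\label{lem:small}
There is a polynomial~$\pi$, independent of the logic, such that every
solvable trace specification~$T$ has a solution with at most
$2^{\pi(|T|)}$ states in which $R(x)$ is the support of~$\xi(x)$ for
every~$x$.
\end{lem}
\begin{proof}
Let $P$ be the set of atoms in~$T$. Call $v\subseteq P$ \emph{safe} if
the local rules whose guards hold under~$v$ form a graph on~$Q$ without
bad paths, and let~$\Sigma$ be the set of safe valuations. A word
$v_0v_1\ldots\in\Sigma^\omega$ has a trace graph on
$\mathbb N\times Q$, defined using the valuation~$v_j$ at~$j$ and the
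successor relation. By safety, every bad path in this graph uses
infinitely many step rules.

The words whose trace graph has a bad path are recognized by the
following B\"uchi automaton. Its states are an initial state and the
triples $(q,c,b)$, where $q\in Q$, $c$ is an odd priority of~$T$, and
$b\in\{0,1\}$. On any letter, the initial state may stay put or move to
any $(q,c,0)$. On the letter~$v$, the automaton may move from $(q,c,b)$
to $(q',c,b')$ if~$q'$ can be reached from~$q$ by one step rule followed
by finitely many local rules, such that all guards hold under~$v$, all
priorities are at most~$c$, and, in case $b'=1$, the priority~$c$
occurs. The states with $b=1$ are accepting. By determinizing and
complementing, we obtain a deterministic parity automaton of exponential
size, with state set~$B$, initial state~$d_0$ and transition
function~$\delta$, that accepts the words without bad paths.

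For $t\in F\Sigma$, write $(v,t)\models\Phi$ if~$\Phi$ is true when the
atoms outside modalities are evaluated by~$v$ and the modal subformulae
by~$t$, with a propositional argument~$\gamma$ denoting
$\{v'\in\Sigma\mid v'\models\gamma\}$. Consider the following parity
game. At $(d,v)\in B\times\Sigma$, which has the priority of~$d$,
player~$\exists$ moves to some $(\delta(d,v),t)$ such that
$(v,t)\models\Phi$. At $(d',t)$, which has priority~$0$,
player~$\forall$ moves to some $(d',v')$ such that~$v'$ is in the
support of~$t$.

Let $(M,R)$ be a solution and let $x_0\models\Psi$. Restricting
valuations to~$P$ gives a map $h\colon C\to\Sigma$. We claim
that~$\exists$ wins $(d_0,h(x_0))$. At $(d,v)$ she remembers a state~$x$
with $h(x)=v$, initially~$x_0$, and plays $t=Fh(\xi(x))$. This is legal
by~\eqref{eq:nat}. By Lemma~\ref{lem:supp}(2), the support of~$t$ is
contained in $h[R(x)]$. So~$\forall$ replies with $h(y)$ for some
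$y\in R(x)$, and she remembers~$y$. An infinite play thus spells the
valuations along an $R$-path. A bad path over this word would yield one
in the trace graph of $(M,R)$, so~$\exists$ wins the play.

Now fix a history-free winning strategy, and let
$C'\subseteq B\times\Sigma$ be the set of $\exists$-positions reachable
under it from $(d_0,h(x_0))$. Give $(d,v)\in C'$ the valuation~$v$.
If~$t$ is the element played at $(d,v)$, put $\xi'(d,v)=Fg(t)$, where
$g\colon\Sigma\to C'$ sends each~$v'$ in the support of~$t$ to
$(\delta(d,v),v')$ and is arbitrary elsewhere. Let $R'(d,v)$ be the
support of $\xi'(d,v)$. By Lemma~\ref{lem:supp}(2), it consists of the
possible replies of~$\forall$. By Lemma~\ref{lem:supp}(3), $\Phi$ holds
everywhere, and~$\Psi$ holds at the initial position. A bad path in the
trace graph would use infinitely many step rules, by safety, and so
would follow an infinite $R'$-path. Prefixing the latter with a path
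from the initial position would give a play that follows the strategy
and spells a word with a bad path. This is impossible, so we have a
solution with at most $|B|\cdot2^{|P|}$ states.
\end{proof}

In a small solution, ranks that certify the absence of bad paths have
polynomially many bits. A modality cannot refer to the rank of the state
at which it is evaluated. We therefore use~$\Box$ to copy the ranks of a
state into its successors, where the comparison becomes propositional.

\begin{lem}[Counter lemma]\label{lem:counter}
From a trace specification~$T$ one can compute in polynomial time a
shallow formula~$\Phi^*$ such that~$T$ is solvable iff $(\Phi^*,\Psi)$
is satisfiable.
\end{lem}
\begin{proof}
Put $K=2^{\pi(|T|)}\cdot|Q|$, and let~$b$ be least with $2^b-1>K$. For
each $q\in Q$ and each odd priority~$c$ of~$T$, take two tuples
$\kappa_{q,c}$ and $\kappa'_{q,c}$ of~$b$ fresh atoms, read as binary
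numbers. Comparisons of such numbers are expressed by propositional
formulae of length $\mathcal O(b^2)$. Let $\Phi^*$ be the conjunction
of~$\Phi$ and the following formulae:
\begin{enumerate}[label=(\alph*)]
\item $(a\to\Box a')\land(\neg a\to\Box\neg a')$, for each bit~$a$ of
  each $\kappa_{q,c}$ and the corresponding bit~$a'$ of $\kappa'_{q,c}$;
\item $\gamma\to\kappa_{q,c}\ge\kappa_{q',c}$, for each local rule
  $(q,\gamma,e,q')$ and each odd priority $c\ge e$;
\item $\gamma\to\kappa'_{q,c}\ge\kappa_{q',c}$, for each step rule
  $(q,\gamma,e,q')$ and each odd priority $c\ge e$.
\end{enumerate}
In~(b) and~(c), the inequality is taken to be strict when $c=e$.

Suppose that~$M$ satisfies $(\Phi^*,\Psi)$. Let $R(x)$ be the set of
states whose primed counters equal the unprimed counters of~$x$. By~(a)
and~\ref{S1}, $\xi(x)\models\Box R(x)$. Fix an odd priority~$c$, and
label each vertex $(x,q)$ of the trace graph with the value of
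$\kappa_{q,c}$ at~$x$. By~(b) and~(c), the label does not increase along
edges of priority less than~$c$, and decreases along edges of
priority~$c$. So~$c$ is not the largest recurring priority of any path.
Hence $(M,R)$ is a solution.

Conversely, let $(M,R)$ be a solution as in Lemma~\ref{lem:small}; its
trace graph has at most~$K$ vertices. For odd~$c$, let $\rk_c(x,q)$ be
the largest number of edges of priority~$c$ on a finite path that starts
at $(x,q)$ and uses only priorities at most~$c$. We have
$\rk_c(x,q)\le K$: otherwise two such edges on one path would have the
same source, giving a cycle with largest priority~$c$ and hence a bad
path.

Define a model with states $(z,x)$, where $x\in C$ and either
$x\in R(z)$ or~$z$ is a fresh symbol~$*$. The state $(z,x)$ inherits the
old atoms from~$x$. Its counter $\kappa_{q,c}$ has the value
$\rk_c(x,q)$. Its counter $\kappa'_{q,c}$ has the value $\rk_c(z,q)$ if
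$z\ne*$, and $2^b-1$ if $z=*$. Its transition is $Fg_x(\xi(x))$, where
$g_x(y)=(x,y)$ for $y\in R(x)$ and $g_x(y)=(*,y)$ otherwise. The second
projection is a surjective coalgebra morphism, so this model satisfies
$(\Phi,\Psi)$. The formulae~(a) hold because $\xi(x)\models\Box R(x)$
and all states in $g_x[R(x)]$ carry the ranks of~$x$ in their primed
counters. The formulae~(b) and~(c) hold by the definition of ranks,
using $2^b-1>K$ for~(c) when $z=*$.
\end{proof}

\section{Model Checking Games and Certificates}\label{sec:games}

We next express winning strategies in model checking games by trace
specifications. Fix an input pair $(\phi,\psi)$. We may assume that all
arguments in rigid positions are literals. Indeed, working from the
inside out, we can replace any other such argument~$\chi$, which is
closed, with a fresh atom~$p$, and add $p\leftrightarrow\chi$ to the
global assumption. This takes polynomial time and preserves
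satisfiability over each fixed coalgebra. We may also assume that every
fixpoint variable is bound only once in $\phi\land\psi$.

Let $Q$ be the set of subformulae of $\phi\land\psi$, and let~$\At_0$ be
the set of its atoms. The \emph{local pairs} $(q,q')\in Q\times Q$ lead
from a conjunction or disjunction to each of its components, and from
both $\eta X.\,q'$ and~$X$ to the body~$q'$, for
$\eta\in\{\mu,\nu\}$. Let $\Args$ be the set of pairs $\alpha=(q,i)$
where $q=\hearts(q_1,\dots,q_n)\in Q$ and~$i$ is a monotone position. We
put $\src(\alpha)=q$ and $\tgt(\alpha)=q_i$.

The \emph{model checking game} on a model has main positions
$(x,q)\in C\times Q$. If~$q$ is a literal or a truth constant,
then~$\exists$ wins iff~$q$ holds at~$x$. If $q=\hearts(q_1,\dots,q_n)$,
then~$\exists$ picks sets~$A_i$ with
$\xi(x)\models\hearts(A_1,\dots,A_n)$, where $A_i=\sem{q_i}$ for
rigid~$i$. Then~$\forall$ moves to some $(y,q_i)$ with~$i$ monotone and
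$y\in A_i$. At all other main positions, the play moves to $(x,q')$ for
a local pair $(q,q')$, chosen by~$\forall$ if~$q$ is a conjunction and
by~$\exists$ otherwise.

We use the correctness theorem for this game~\cite[Remark~3.12,
Lemma~3.14, Theorem~3.15]{HS24}: one can compute in polynomial time a
map $\Omega\colon Q\to\{0,\dots,k\}$, with $k\in\mathcal O(|Q|)$, such
that if $(x,q)$ has priority $\Omega(q)$ and intermediate positions have
priority~$0$, then for closed~$q$, player~$\exists$ wins $(x,q)$ iff
$x\models q$. The theorem is stated for monotone logics. It applies here
because on a fixed model, a modality with fixed rigid arguments is a
monotone operation on~$\Pow(C)$, and every such operation is an instance
of a monotone neighbourhood modality of the appropriate
arity~\cite[Remark~3.16]{HS24}.

\begin{defi}[Certificates]
A \emph{certificate} on a model assigns to each state~$x$ a set
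$\ell(x)\subseteq Q$, a set $E(x)$ of local pairs, and sets
$D(x,\alpha)\subseteq C$ for $\alpha\in\Args$, such that the following
hold for all~$x$.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} We have $\phi\in\ell(x)$ and $\bot\notin\ell(x)$, and all
  literals in $\ell(x)$ hold at~$x$. For a conjunction $q\in\ell(x)$,
  all local pairs leaving~$q$ are in $E(x)$. For a disjunction, fixpoint
  or variable $q\in\ell(x)$, at least one is. If $(q,q')\in E(x)$, then
  $q'\in\ell(x)$.
\item\label{C2} If $q=\hearts(q_1,\dots,q_n)\in\ell(x)$, then
  $\xi(x)\models\hearts(A_1,\dots,A_n)$, where $A_i=D(x,(q,i))$ for
  monotone~$i$ and $A_i=\sem{q_i}$ for rigid~$i$.
\item\label{C3} If $y\in D(x,\alpha)$, then $\tgt(\alpha)\in\ell(y)$.
\item\label{C4} The \emph{certificate graph} has no bad path. This graph
  has edges $(x,q)\to(x,q')$ for $(q,q')\in E(x)$, and
  $(x,\src(\alpha))\to(y,\tgt(\alpha))$ for $y\in D(x,\alpha)$. Edges
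  leaving $(x,q)$ have priority~$\Omega(q)$.
\end{enumerate}
\end{defi}

\begin{lem}[Correctness of certificates]\label{lem:cert}
A model satisfies $(\phi,\psi)$ iff it has a certificate with
$\psi\in\ell(x)$ for some~$x$.
\end{lem}
\begin{proof}
Given a certificate, let~$\exists$ move along~$E$ and play the sets~$D$.
By \ref{C1}--\ref{C3}, a play that starts at $(x,q)$ with $q\in\ell(x)$
visits only main positions of this kind, and she wins it if it is
finite. By~\ref{C4}, she also wins it if it is infinite. Conversely, let
$\ell(x)$ consist of the~$q$ such that~$\exists$ wins $(x,q)$. Take a
history-free strategy that wins all these positions, and let~$E$ and~$D$
record the moves that it allows from them. The sets $D(x,\alpha)$ with
$\src(\alpha)\notin\ell(x)$ are empty. Then \ref{C1}--\ref{C3} hold by
the rules of the game, and~\ref{C4} holds because every infinite path of
the certificate graph is a play following the strategy.
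\end{proof}

Take fresh atoms $[q]$ for $q\in Q$, $e_{q,q'}$ for local pairs
$(q,q')$, and $s_\alpha$ for $\alpha\in\Args$. The first two kinds
encode~$\ell$ and~$E$. The atom $s_\alpha$ says that the current state
is in the set $D(x,\alpha)$ of its predecessor~$x$. For
$q=\hearts(q_1,\dots,q_n)\in Q$, let $q^\flat$ arise from~$q$ by
replacing~$q_i$ with $s_{(q,i)}$ in each monotone position~$i$. Let
$\Phi_\loc$ be the conjunction of the propositional formula
expressing~\ref{C1} and the formulae
\[
  [q]\to q^\flat\quad\text{($q\in Q$ modal)},\qquad\qquad
  s_\alpha\to[\tgt(\alpha)]\quad(\alpha\in\Args).
\]

\begin{lem}[Translation]\label{lem:oneway}
Let $T$ be the trace specification with formulae $\Phi_\loc$
and~$[\psi]$, local rules $(q,e_{q,q'},\Omega(q),q')$, and step rules
$(\src(\alpha),s_\alpha,\Omega(\src(\alpha)),\tgt(\alpha))$. Then~$T$ is
solvable iff $(\phi,\psi)$ is satisfiable.
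\end{lem}
\begin{proof}
Given a solution, read off $\ell$ and~$E$ from the atoms, and put
$D(x,\alpha)=R(x)\cap\sem{s_\alpha}$. Then $\Phi_\loc$ yields \ref{C1}
and~\ref{C3}, and by~\ref{S2} also~\ref{C2}. The certificate graph is
the trace graph, so~\ref{C4} holds, and Lemma~\ref{lem:cert} applies.

Conversely, take a model of $(\phi,\psi)$ with a certificate as in
Lemma~\ref{lem:cert}. We define a solution on $C\times C$. At $(z,x)$,
the atoms in~$\At_0$ and the atoms $[q]$ and $e_{q,q'}$ are given by
$V(x)$, $\ell(x)$ and $E(x)$, and $s_\alpha$ holds iff
$x\in D(z,\alpha)$. The transition of $(z,x)$ is $Fg_x(\xi(x))$, where
$g_x(y)=(x,y)$, and $R(z,x)=\{x\}\times C$. Since
$g_x^{-1}[\sem{s_\alpha}]=D(x,\alpha)$ and $g_x^{-1}[R(z,x)]=C$,
naturality shows that $\Phi_\loc$ holds everywhere and that the
transition of $(z,x)$ satisfies $\Box R(z,x)$. The second projection
maps edges of the trace graph to edges of the certificate graph with the
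same priority, so there is no bad path.
\end{proof}

\section{Symmetric Models}\label{sec:sym}

Over symmetric models the finite model property fails
(Example~\ref{ex:arith}), so we cannot bound ranks in the model itself.
Instead, we describe a tree-shaped symmetric model by a trace
specification. In a solution, the parent of a node is represented among
its successors by \emph{proxy} states. Following~\cite{Var98}, traces
that enter a subtree and come back are summarized by local rules.

We keep the notation of Section~\ref{sec:games}, and put
$I=\At_0\cup\{s_\alpha\mid\alpha\in\Args\}$. All arguments in the
formulae $q^\flat$ are literals over~$I$. Take further fresh atoms
$\px$, $\rt$, $a^\uparrow$ for $a\in I$, and $m_{q,c,q'}$ for
$q,q'\in Q$ and $c\le k$. The atom $a^\uparrow$ records the value of~$a$
at the parent, viewed as a successor of the current node. The atom
$m_{q,c,q'}$ records a round trip from~$q$ to~$q'$ with largest
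priority~$c$. Let $\widehat m_{q,c,q'}$ be~$\top$ if $q=q'$ and $c=0$,
and $m_{q,c,q'}$ otherwise. We abbreviate $\Box(\px\lor\theta)$
to~$\blacksquare\theta$.

\begin{defi}[Symmetric translation]
Let $\Phi_\sym$ be $\neg\px\to\Phi'$, where~$\Phi'$ is the conjunction
of $\Phi_\loc$ and all formulae
\begin{gather}
  \blacksquare\neg\rt,\qquad \rt\leftrightarrow\Box\neg\px,\label{eq:root}\\
  a^\uparrow\to\Box(\px\to a),\qquad
  \neg a^\uparrow\to\Box(\px\to\neg a),\label{eq:proxy}\\
  p\to\blacksquare p^\uparrow,\qquad
  \neg p\to\blacksquare\neg p^\uparrow,\qquad
  \neg[\tgt(\alpha)]\to\blacksquare\neg s_\alpha^\uparrow,\label{eq:up}\\
  e_{q,q'}\to m_{q,\Omega(q),q'},\qquad
  m_{q,c,q'}\land m_{q',c',q''}\to m_{q,\max(c,c'),q''},\label{eq:comp}\\
  \neg m_{\src(\alpha),\tilde c,\tgt(\beta)}\to
  \blacksquare\neg\bigl(s_\alpha\land
  \widehat m_{\tgt(\alpha),c,\src(\beta)}\land s_\beta^\uparrow\bigr).
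  \label{eq:detour}
\end{gather}
Here $a\in I$, $p\in\At_0$, $\alpha,\beta\in\Args$, $c,c'\le k$, and
$\tilde c=\max(\Omega(\src(\alpha)),c,\Omega(\src(\beta)))$. The trace
specification $T_\sym$ has the formulae $\Phi_\sym$ and
$\neg\px\land\rt\land[\psi]$, the local rules $(q,m_{q,c,q'},c,q')$, and
the step rules
$(\src(\alpha),\neg\px\land s_\alpha,\Omega(\src(\alpha)),\tgt(\alpha))$.
\end{defi}

\noindent Clearly, $T_\sym$ is computable in polynomial time.

\begin{lem}[From symmetric models to solutions]\label{lem:sym1}
If a symmetric model satisfies $(\phi,\psi)$, then $T_\sym$ is solvable.
\end{lem}
\begin{proof}
Let $N(x)$ denote the support of $\xi(x)$ in such a model, and fix a
certificate as in Lemma~\ref{lem:cert}. The solution has \emph{main
states} $(z,x)$ for $x\in C$ and $z\in N(x)\cup\{*\}$, and
\emph{proxies} $\langle x,z\rangle$ for $z\in N(x)$. By symmetry, if
$z\in N(x)$, then both $(z,x)$ and $(x,z)$ are main states.

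At a main state $(z,x)$, the atoms in~$\At_0$ and the atoms $[q]$ and
$e_{q,q'}$ are given by $V(x)$, $\ell(x)$ and $E(x)$, and $\px$ is
false. Moreover,
\begin{itemize}
\item $\rt$ holds iff $z=*$;
\item $s_\alpha$ holds iff $z\ne*$ and $x\in D(z,\alpha)$;
\item $a^\uparrow$ holds iff $z\neq*$ and $a$ holds at $(x,z)$;
\item $m_{q,c,q'}$ holds iff the certificate graph has a non-empty path
  from $(x,q)$ to $(x,q')$ with largest priority~$c$.
\end{itemize}
The proxy $\langle x,z\rangle$ satisfies $\px$, agrees with $(x,z)$
on~$I$, and satisfies no other atoms.

The transition of $(z,x)$ is $Fg(\xi(x))$, where
\[
  g(y)=\begin{cases}
    \langle x,z\rangle&\text{if }y=z,\\
    (x,y)&\text{if }y\in N(x)\setminus\{z\},\\
    (*,y)&\text{otherwise.}
  \end{cases}
\]
The transition of $\langle x,z\rangle$ is the image of $\xi(x)$ under
the constant map with value $\langle x,z\rangle$. Let~$R$ assign to each
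state the support of its transition. By Lemma~\ref{lem:supp}(2), this
support is $g[N(x)]$ at $(z,x)$, and a proxy has only itself as a
successor.

We check $\Phi'$ at $(z,x)$. For $y\in N(x)$, the state $g(y)$ agrees
with~$y$ on~$\At_0$, and satisfies $s_\alpha$ iff $y\in D(x,\alpha)$. So
$\Phi_\loc$ follows from \ref{C1}--\ref{C3} and Lemma~\ref{lem:supp}(3).
The support contains a proxy iff $z\ne*$, and the proxy is then
$\langle x,z\rangle$. All its other elements have the form $(x,y)$. This
gives \eqref{eq:root} and~\eqref{eq:proxy}. At a successor $(x,y)$, the
atom $p^\uparrow$ holds iff $x\models p$, and $s^\uparrow_\alpha$ holds
iff $x\in D(y,\alpha)$. With~\ref{C3}, this gives~\eqref{eq:up}. The
formulae~\eqref{eq:comp} hold by the definition of the atoms
$m_{q,c,q'}$. If a successor $(x,y)$ satisfies the conjunction
in~\eqref{eq:detour}, then the certificate graph has a path
\[
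  (x,\src(\alpha))\to(y,\tgt(\alpha))\to^*(y,\src(\beta))\to(x,\tgt(\beta))
\]
with largest priority~$\tilde c$. This gives~\eqref{eq:detour}.

The formula $\neg\px\land\rt\land[\psi]$ holds at $(*,x)$ whenever
$\psi\in\ell(x)$. Finally, no edge of the trace graph involves a proxy.
Under the second projection, each edge gives rise to a non-empty path in
the certificate graph whose largest priority is that of the edge.
By~\ref{C4}, there is no bad path.
\end{proof}

\begin{lem}[From solutions to symmetric models]\label{lem:sym2}
If $T_\sym$ is solvable, then $(\phi,\psi)$ is satisfied by a symmetric
model whose support relation is the adjacency relation of a tree.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:small}, we have a solution in which $R(x)$ is the
support of~$\xi(x)$ for all~$x$. Pick
$x_0\models\neg\px\land\rt\land[\psi]$. Let~$W$ be the tree of finite
$R$-paths that start at~$x_0$ and contain no state satisfying~$\px$.
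Write $\last(w)$ for the last state of $w\in W$, and $w^-$ for the
parent of~$w$ if~$w$ is not the root of~$W$. Every state $\last(w)$
satisfies~$\Phi'$. By~\eqref{eq:root}, $R(\last(w))$ contains a proxy
iff~$w$ is not the root.

For $w\in W$ with $\last(w)=x$, define $g_w\colon C\to W$ by
\[
  g_w(y)=\begin{cases}
    wy&\text{if $y\in R(x)$ and $y\not\models\px$,}\\
    w^-&\text{if $y\in R(x)$ and $y\models\px$,}\\
    w&\text{otherwise.}
  \end{cases}
\]
Give~$w$ the transition $Fg_w(\xi(x))$ and the valuation $V(x)$. By
Lemma~\ref{lem:supp}(2), the support of this transition is the set of
neighbours of~$w$ in the tree. It remains to construct a certificate.
Read off $\ell(w)$ and $E(w)$ from the atoms at~$x$, so that $\psi$ is
in the label of the root. Let $D(w,\alpha)$ consist of the children $wy$
with $y\models s_\alpha$, together with~$w^-$ if this node exists and
$x\models s^\uparrow_\alpha$.

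Condition~\ref{C1} is part of $\Phi_\loc$. Condition~\ref{C3} holds for
children by $\Phi_\loc$, and for the parent by~\eqref{eq:up} at
$\last(w^-)$. For~\ref{C2}, put $A_{s_\alpha}=D(w,\alpha)$, and
let~$A_p$ be the extension of $p\in\At_0$ in~$W$. We claim that for
$y\in R(x)$ and $a\in I$,
\[
  y\models a\quad\text{iff}\quad g_w(y)\in A_a.
\]
If~$y$ is not a proxy, this holds by definition. If~$y$ is a proxy, then
$y\models a$ iff $x\models a^\uparrow$, by~\eqref{eq:proxy}. The latter
is equivalent to $w^-\in A_a$, by definition if $a=s_\alpha$, and
by~\eqref{eq:up} at $\last(w^-)$ if $a\in\At_0$. This proves the claim.
Now~\ref{C2} follows from $[q]\to q^\flat$ and Lemma~\ref{lem:supp}(3).

For~\ref{C4}, call a non-empty finite path from $(w,q)$ to $(w,q')$ in
the certificate graph a \emph{detour} if it stays in the subtree rooted
at~$w$. We show by induction on its length that if its largest priority
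is~$c$, then $\last(w)\models m_{q,c,q'}$. A detour of length~$1$ is an
edge from~$E(w)$, and a detour that visits~$w$ at an intermediate point
splits into two shorter ones. Both cases are covered by~\eqref{eq:comp}.
Any other detour moves to a child~$wy$ along some $\alpha\in\Args$,
follows a detour at~$wy$ or the empty path, and returns along some
$\beta\in\Args$. Let~$c'$ be the largest priority of the middle part,
or~$0$ if that part is empty. By induction,
$y\models s_\alpha\land\widehat m_{\tgt(\alpha),c',\src(\beta)}\land
s^\uparrow_\beta$, and~\eqref{eq:detour} yields the claim.

Suppose now that the certificate graph has a bad path. Discard its
prefix up to a visit to a node~$w$ of least depth. The remaining path
stays in the subtree rooted at~$w$. If it visits~$w$ again, then the
segment up to the next visit is a detour, which by the claim is matched
by a local rule at $\last(w)$. Otherwise, its next edge leads to a
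child~$wy$ and is matched by a step rule, and the path stays in the
subtree rooted at~$wy$ from then on. In either case we can repeat the
argument. This cuts the path into finite segments, each matched by an
edge of the trace graph whose priority is the largest one on the
segment. These edges form a bad path in the trace graph, a
contradiction.
\end{proof}

\section{The Complexity of Satisfiability Checking}\label{sec:complexity}

The preceding constructions combine to give our main result. Reductions
are polynomial-time many-one reductions.

\begin{thm}[Fixpoint elimination]\label{thm:main}
Let $\Lambda$ be a logic.
\begin{enumerate}
\item If $\Lambda$ has a support modality, then $\GSat(\Lambda)$,
  $\mSat(\Lambda)$ and $\mGSat(\Lambda)$ reduce to each other. In
  particular, $\mSat(\Lambda)$ is in \ExpTime{} if and only if
  $\GSat(\Lambda)$ is.
\item If $\Lambda$ has a support modality, then $\mGSat^\sym(\Lambda)$
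  reduces to $\GSat(\Lambda)$.
\item In any case, $\mGSat(\Lambda)$ reduces to $\GSat(\Lambda^\Box)$.
\end{enumerate}
The reductions depend only on the syntax of~$\Lambda$, not on the
functor or the predicate liftings.
\end{thm}
\begin{proof}
(1) Both $\GSat(\Lambda)$ and $\mSat(\Lambda)$ are special cases of
$\mGSat(\Lambda)$. The latter reduces to $\mSat(\Lambda)$ by
Lemma~\ref{lem:intern}, and to $\GSat(\Lambda)$ by
Lemmas~\ref{lem:oneway} and~\ref{lem:counter}. Claim~(2) follows from
Lemmas~\ref{lem:sym1}, \ref{lem:sym2} and~\ref{lem:counter}, and
claim~(3) from~(1) and Lemma~\ref{lem:cons}. The translations use only
the name of~$\Box$, the arities, duals and monotone positions, and the
polynomial of Lemma~\ref{lem:small}.
\end{proof}

\para{One-step satisfiability}
We proceed to compare Theorem~\ref{thm:main} with the known criterion. A
\emph{one-step query} consists of a finite set~$U$ and a list of
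\emph{positive} and \emph{negative} constraints,
$t\models\hearts(A_1,\dots,A_n)$ and
$t\not\models\hearts(A_1,\dots,A_n)$, with $A_i\subseteq U$. It is
\emph{satisfiable} if some $t\in FU$ meets all constraints. Its
\emph{size}~$s$ is the sum of the code lengths and arities of the
modalities in the list. Identifying elements of~$U$ that lie in the same
argument sets does not affect satisfiability: apply~\eqref{eq:nat} to
the quotient map and to a section of it. So~$U$ can be presented as a
set of at most~$2^s$ truth assignments to the arguments. Negative
constraints can be made positive using duals. In this presentation, and
with time measured in terms of~$s$ alone, satisfiability of queries is
the \emph{strict one-step satisfiability problem}
of~\cite{KPS22,HS24}.

Instances of $\GSat(\Lambda)$ can be decided by \emph{type
elimination}~\cite{Pra79,KPS22}, which we recall because
Section~\ref{sec:separation} refers to its details. By naming
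subformulae with fresh atoms, make~$\phi$ shallow and~$\psi$
propositional. Start with the set~$U$ of all valuations of the atoms
that occur. In each round, keep $v\in U$ iff there is a truth assignment
to the modal subformulae of~$\phi$ that together with~$v$ makes~$\phi$
true, and that is satisfiable as a one-step query over~$U$. Accept iff
the stable set~$U$ contains a valuation satisfying~$\psi$. If it does,
then the witnesses of the last round make~$U$ a model of $(\phi,\psi)$.
Conversely, by~\eqref{eq:nat}, the valuations that occur in a model
of~$(\phi,\psi)$ are never removed. The procedure runs in exponential
time relative to an oracle for queries, and poses only queries of
polynomial size.

\begin{lem}[Queries with a support modality]\label{lem:boxquery}
A one-step query for $\Lambda^\Box$ can be decided in exponential time
using one query for~$\Lambda$ of no greater size.
\end{lem}
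\begin{proof}
Rewrite the dual of~$\Box$ in terms of~$\Box$. Let $S\subseteq U$ be the
intersection of the arguments of the positive $\Box$-constraints. We
claim that the query is satisfiable iff~$S$ is contained in no argument
of a negative $\Box$-constraint, and the remaining constraints, with
their arguments intersected with~$S$, are met by some $t\in FS$. In that
case $(S,t)$ is a witness. Conversely, any witness $(S',t')$ has
$S'\subseteq S$, and we can take for~$t$ the image of~$t'$ under the
inclusion.
\end{proof}

\begin{cor}[The one-step criterion]\label{cor:hs}
If the strict one-step satisfiability problem of~$\Lambda$ is in
\ExpTime, then so are $\GSat(\Lambda^\Box)$ and $\mGSat(\Lambda)$. If in
addition~$\Lambda$ has a support modality, then so is
$\mGSat^\sym(\Lambda)$.
\end{cor}
\begin{proof}
By type elimination and Lemma~\ref{lem:boxquery}, both $\GSat(\Lambda)$
and $\GSat(\Lambda^\Box)$ are in \ExpTime. Apply
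Theorem~\ref{thm:main}.
\end{proof}

\noindent For monotone logics, the resulting bound on $\mSat(\Lambda)$
is~\cite[Theorem~6.5]{HS24}. We next give two instances outside the
setting of that theorem.

\begin{exa}[Arithmetic $\mu$-calculi]\label{ex:arith}\leavevmode
\begin{enumerate}[wide]
\item The \emph{Presburger $\mu$-calculus with converse} is interpreted
  over Kripke models with relations $r_1,r_2,\dots$ that are
  \emph{locally finite}: each state has finitely many successors and
  predecessors under each relation. A \emph{role}~$\rho$ is a
  relation~$r_j$ or its converse~$r_j^-$. Modal formulae have the form
  \[
    \textstyle\sum_{i=1}^n u_i\cdot\#_{\rho_i}\phi_i\sim v,
    \qquad{\sim}\in\{<,>,=,\equiv_d\},
  \]
  or are duals of these. Here $\#_\rho\phi$ counts the
  $\rho$-successors satisfying~$\phi$, the symbol $\equiv_d$ denotes
  congruence modulo~$d$, and all numbers are integers in binary.
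  Position~$i$ is monotone if $\sim$ is $>$ and $u_i\ge0$, or $\sim$ is
  $<$ and $u_i\le0$. For instance,
  \[
    \nu X.\,(\#_rX-\#_{r^-}\top>0)
  \]
  defines the largest set whose members have more successors in the set
  than they have predecessors. It holds in the infinite binary tree, and
  by counting edges it holds in no finite Kripke model. Symmetric
  coalgebras can likewise be forced to be infinite. For example, over
  symmetric Kripke frames, require that states are coloured modulo~$3$,
  that every state has a neighbour of the next colour, and that no
  infinite path always moves to the previous colour.
\item The \emph{probabilistic $\mu$-calculus with polynomial
  inequalities} is interpreted over Markov chains with discrete
  real-valued distributions. Modal formulae have the form
  $f(\Pr(\phi_1),\dots,\Pr(\phi_n))\ge0$, for rational polynomials~$f$
  encoded as in~\cite{KPS22}, or are duals of these. Any positions in
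  which~$f$ is monotone on $[0,1]^n$ may be declared monotone, the
  declaration being part of the modality. A \emph{network} is a possibly
  infinite undirected graph with positive edge weights in which the
  total weight at each vertex is finite and non-zero. Its \emph{random
  walk} is the Markov chain that follows edges with probability
  proportional to their weight.
\end{enumerate}
\end{exa}

\begin{prop}\label{prop:instances}
Satisfiability under global assumptions is
\begin{enumerate}
\item \ExpTime-complete for the Presburger $\mu$-calculus with converse
  over locally finite Kripke models;
\item in \ExpTime{} for the probabilistic $\mu$-calculus with polynomial
  inequalities, both over all Markov chains and over random walks on
  networks.
\end{enumerate}
\end{prop}
\begin{proof}
We use the result of~\cite{KPS22} that strict one-step satisfiability is
in \ExpTime{} for arbitrary Presburger constraints over the finite
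multiset functor~$\Bag$, and for arbitrary polynomial inequalities over
discrete subdistributions.

(1) Hardness is inherited from relational modal logic with global
assumptions~\cite{FL79}, which has the finite model property. For the
upper bound, let $r_1,\dots,r_m$ be the relations in the input, and let
$\Roles$ be the set of the corresponding $2m$ roles. Interpret the
modalities over $FX=\Bag(\Roles\times X)$ by adding up multiplicities,
and add the support modality
$\Box\phi=(\sum_\rho\#_\rho\neg\phi<1)$. A query over~$U$ for this logic
is a Presburger query over $\Roles\times U$. So
Corollary~\ref{cor:hs} applies, with a time bound that is uniform in~$m$
because the reductions do not depend on the functor.

Put $\epsilon(r_j)=e_j$ and $\epsilon(r_j^-)=-e_j$, where the~$e_j$ are
the unit vectors of $\mathbb Z_3^m$; these $2m$ vectors are distinct.
Using $3m$ fresh atoms, write a formula~$\phi_{\mathsf{col}}$ of
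polynomial size stating, coordinate by coordinate, that the current
state has exactly one colour $a\in\mathbb Z_3^m$ and that all its
$\rho$-successors have colour $a+\epsilon(\rho)$. We claim that
$(\phi,\psi)$ has a locally finite Kripke model iff
$(\phi\land\phi_{\mathsf{col}},\psi)$ has a symmetric $F$-model.

Regard Kripke models as $F$-models with multiplicities $0$ and~$1$.
Given a Kripke model on~$C$, define one on $C\times\mathbb Z_3^m$ in
which $(x,a)$ has colour~$a$ and has the $\rho$-successors
$(y,a+\epsilon(\rho))$, for the $\rho$-successors~$y$ of~$x$. It is
symmetric as an $F$-model, and the first projection is a coalgebra
morphism. This proves one direction.

Conversely, take a symmetric $F$-model of
$(\phi\land\phi_{\mathsf{col}},\psi)$. If $\xi(x)(\rho,y)>0$, then
$\xi(y)(\sigma,x)>0$ for some role~$\sigma$. The colours force
$\epsilon(\sigma)=-\epsilon(\rho)$, so~$\sigma$ is the converse
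of~$\rho$. Build a tree-shaped Kripke model whose nodes lie over states
and inherit their atoms, starting from a root over a state
satisfying~$\psi$. A node over~$x$ receives $\xi(x)(\rho,y)$ new
$\rho$-successors over~$y$, for all $\rho$ and~$y$, except that it
receives one fewer if its parent is a $\rho$-successor of it lying
over~$y$. In that case $\xi(x)(\rho,y)\ge1$ by the preceding
observation. The tree is locally finite, and its projection to~$C$ is a
coalgebra morphism. By Lemma~\ref{lem:inv}, it satisfies $(\phi,\psi)$.

(2) Queries for distributions reduce to queries for subdistributions by
adding the constraint $\Pr(U)-1\ge0$, and $\Pr(\phi)-1\ge0$ is a support
modality. So Corollary~\ref{cor:hs} covers all Markov chains, as well as
all symmetric ones. Random walks on networks are symmetric. By
Lemmas~\ref{lem:sym1} and~\ref{lem:sym2}, it remains to show that a
symmetric chain whose support relation is a tree is such a random walk.
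Put $\lambda(w)=1$ at the root, and
$\lambda(w')=\lambda(w)\,\xi(w)(w')/\xi(w')(w)$ for each child~$w'$
of~$w$. Then the weights $\lambda(w)\,\xi(w)(w')$ are symmetric in~$w$
and~$w'$, sum to $\lambda(w)$ at~$w$, and induce~$\xi$.
\end{proof}

\section{Separating the Criteria}\label{sec:separation}

We finally show that the one-step criterion is not necessary, and that
Theorem~\ref{thm:main}(1) needs the support modality. Both examples hide
a hard problem in one-step queries that type elimination cannot generate
from a short input. They are instances of one construction.

\begin{defi}[The logics $\Lambda_H$]
Let $H$ assign to each $u\in\{0,1\}^n$, $n\ge1$, an upward closed family
$H(u)$ of subsets of $\{0,1\}^n$. The set $F_HX$ consists of all pairs
$(a,N)$, where $a=a_1a_2\ldots\in\{0,1\}^\omega$ and~$N$ is a set of
pairs $(n,f)$ such that $f\colon\{0,1\}^n\rightharpoonup X$ is a partial
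map with domain in $H(a_1\dots a_n)$. Maps act by postcomposition. The
logic $\Lambda_H$ has nullary modalities~$c_j$ and $2n$-ary modalities
$\langle n\rangle$, for $j,n\ge1$ written in unary, and their duals. For
a tuple $A=(A_1^0,A_1^1,\dots,A_n^0,A_n^1)$ and $v\in\{0,1\}^n$, put
\[
  \textstyle A_v=\bigcap_{j=1}^nA_j^{v_j},\qquad
  S(A)=\{v\in\{0,1\}^n\mid A_v\ne\emptyset\}.
\]
We let $(a,N)\models c_j$ iff $a_j=1$, and
$(a,N)\models\langle n\rangle(A)$ iff there is $(n,f)\in N$ such that
$f(v)\in A_v$ for all~$v$ in the domain of~$f$.
\end{defi}

\noindent These liftings are natural, since preimage commutes with
intersection, and they are monotone. We refer to `$S\in H(u)$?' as an
\emph{$H$-question}.

\begin{lem}[Queries and questions]\label{lem:questions}\leavevmode
\begin{enumerate}
\item Each $H$-question with $|u|=n$ can be converted in exponential
  time, independently of~$H$, into an equivalent one-step query
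  for~$\Lambda_H$ of size $\mathcal O(n^2)$.
\item One-step queries for $\Lambda_H$ can be decided in exponential
  time given the answers to the $H$-questions `$S(A)\in H(u)$?', where
  $u\in\{0,1\}^n$ and $\langle n\rangle(A)$ is a positive constraint
  after duals have been rewritten by negation.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Take $U=S$ and $A_j^b=\{v\in S\mid v_j=b\}$. Impose
$\langle n\rangle(A)$, together with the constraints on
$c_1,\dots,c_n$ that force $a_1\dots a_n=u$. Then $A_v=\{v\}$ for
$v\in S$, and $A_v=\emptyset$ otherwise. By upward closure, the query is
satisfiable iff $S\in H(u)$.

(2) For a query of size~$s$, try all prefixes $a_1\dots a_s$ that meet
the nullary constraints. A suitable set~$N$ exists iff for each positive
constraint $\langle n\rangle(A)$ there is a partial map~$f$ such that
\begin{enumerate}[label=(\roman*)]
\item the domain of~$f$ is in $H(a_1\dots a_n)$;
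\item $f(v)\in A_v$ for all~$v$ in the domain; and
\item for each negative constraint $\langle n\rangle(B)$ with the
  same~$n$, some~$v$ in the domain has $f(v)\notin B_v$.
\end{enumerate}
A map with (ii) and~(iii) has its domain inside $S(A)$. It can be
extended to all of $S(A)$, or restricted to at most~$s$ points, keeping
(ii) and~(iii). Hence~$f$ exists iff $S(A)\in H(a_1\dots a_n)$ and some
map defined on at most~$s$ points satisfies (ii) and~(iii). There are
$2^{\mathcal O(s^2)}$ such maps to try.
\end{proof}

\noindent With Lemma~\ref{lem:boxquery}, this makes type elimination for
$\Lambda_H$ and for $\Lambda_H^\Box$ a deterministic exponential-time
algorithm with an oracle for $H$-questions.

\para{Incompressible strings}
We use time-bounded incompressibility in the style of
Levin~\cite{Lev84}. Fix a universal machine that simulates every machine
with polynomial overhead in time and constant overhead in the length of
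the input. Let $w_m$ be the lexicographically first binary string of
length~$2^m$ that it does not output within $2^{2^m}$ steps on any input
shorter than~$2^m$. This string exists by counting, and is computable in
time $2^{\mathcal O(2^m)}$. Let $z=z_0z_1\ldots$ be the bit sequence
$w_0w_1w_2\ldots$, and write $z_{<i}$ for its prefix of length~$i$. For
$i\geq1$, this prefix is computable in time $2^{\mathcal O(i)}$, and its
last complete block~$w_m$ has length more than~$i/4$. By construction,
every fixed algorithm has the following property.
\begin{enumerate}[label=($\ast$)]
\item\label{incomp} If, on an input of length at most~$L$, it outputs
  $w_m$ or $z_{<i}$ within $2^L$ steps, then $2^m$ or~$i$, respectively,
  is in $\mathcal O(L)$.
\end{enumerate}
We read elements of $\{0,1\}^{m+1}$ as pairs $(j,b)$ of a number
$j<2^m$ and a bit~$b$. For a string~$w$ of length at most~$2^m$, let
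$\gr(w)\subseteq\{0,1\}^{m+1}$ be its graph, the set of pairs $(j,b)$
such that~$b$ is the $j$-th bit of~$w$, counting from~$0$. A set
$S\subseteq\{0,1\}^{m+1}$ \emph{clashes} if it contains both $(j,0)$ and
$(j,1)$ for some~$j$.

\begin{thm}[The one-step criterion is not necessary]\label{thm:strict}
There is a monotone logic~$\Lambda$ with a support modality such that
$\mGSat(\Lambda)$ is in \ExpTime{} but the strict one-step
satisfiability problem of~$\Lambda$ is not.
\end{thm}
\begin{proof}
Let $M_0,M_1,\dots$ be a polynomial-time enumeration of Turing machines
in which each machine occurs infinitely often. Let~$I_m$ be the query
that Lemma~\ref{lem:questions}(1) associates with $S=\gr(w_m)$ and
$u=0^{m+1}$. Let~$J$ be the set of all~$m$ such that $M_m$ does not
accept~$I_m$ within $2^{2^m}$ steps. Membership in~$J$ is decidable in
time $2^{\mathcal O(2^m)}$. For $|u|=m+1$, put
\[
  S\in H(u)\quad\text{iff}\quad
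  S\text{ clashes, or }m\in J\text{ and }S=\gr(w_m).
\]
This family is upward closed, as every proper superset of $\gr(w_m)$
clashes. Put $\Lambda=\Lambda_H^\Box$.

The query $I_m$ is satisfiable in~$\Lambda_H$, equivalently
in~$\Lambda$, iff $m\in J$. Suppose that a machine decides strict
one-step satisfiability in exponential time. Then it equals~$M_m$ for
some~$m$ so large that it halts on~$I_m$ within $2^{2^m}$ steps. It
accepts~$I_m$ iff $m\in J$, that is, iff it does not accept~$I_m$. This
is a contradiction.

By Theorem~\ref{thm:main}, it remains to show that $\GSat(\Lambda)$ is
in \ExpTime. Consider the run of type elimination, with the correct
oracle, on an input of length~$s$. All its $H$-questions have
$|u|\le s$. For each $m<s$ such that $\gr(w_m)$ occurs in a question
with $|u|=m+1$, record as a \emph{hint} the number~$m$, the position of
the first such question in the run, and whether $m\in J$. The hints have
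polynomial total length, since the run has exponential length.

From the input and the hints, a fixed algorithm can replay the run in
exponential time without the oracle. Indeed, until the recorded position
for~$m$ is reached, or if there is none, a question with $|u|=m+1$ has a
positive answer iff its set clashes. At the recorded position, the
algorithm reads off~$w_m$ from the question, and from then on it can
answer all questions with $|u|=m+1$. In particular, it can output
any~$w_m$ for which there is a hint. By~\ref{incomp}, every such~$m$
satisfies $2^m\le p(s)$, for a polynomial~$p$ that is independent of the
input.

We can therefore decide $\GSat(\Lambda)$ without hints. Compute~$w_m$
and decide whether $m\in J$ for all~$m$ with $2^m\le p(s)$, which takes
exponential time. Then run type elimination, answering the questions for
these~$m$ exactly, and all other questions by testing for a clash. By
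induction on the number of steps, this run coincides with the one using
the correct oracle.
\end{proof}

\begin{thm}[The support modality is needed]\label{thm:nosupport}
There is a monotone logic~$\Lambda$ such that $\GSat(\Lambda)$ is in
\ExpTime{} but $\mSat(\Lambda)$ is not, even when restricted to formulae
with a single least fixpoint operator and no greatest fixpoints.
\end{thm}
\begin{proof}
For $u=(j,b)\in\{0,1\}^{m+1}$, put
\[
  S\in H(j,b)\quad\text{iff}\quad
  S\text{ clashes, or }\gr(z_{<j})\subseteq S\text{ and }b=z_j.
\]
This family is upward closed. Put $\Lambda=\Lambda_H$.

Let $n=m+1$, write $c_l^1$ for $c_l$ and $c_l^0$ for its dual, and put
\[
  \theta_n=\mu X.\,\langle n\rangle
  (c_1^0\land X,\ c_1^1\land X,\ \dots,\ c_n^0\land X,\ c_n^1\land X).
\]
The \emph{address} of a state with transition $(a,N)$ is
$a_1\dots a_n$. For the argument tuple~$A$ in~$\theta_n$, the set~$A_v$
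consists of the states in~$X$ with address~$v$. We claim that $\theta_n$
is satisfiable at a state with address $(j,b)$ iff $b=z_j$.

In any model, let~$G$ be the set of states whose address is in
$\gr(z_{<2^m})$. Suppose that a state with address $(j,b)$ satisfies the
body of~$\theta_n$ for $X=G$. The domain of the witnessing map belongs
to $H(j,b)$ and is contained in $\gr(z_{<2^m})$. So it does not clash,
and $b=z_j$. Thus~$G$ is a prefixpoint, and $\sem{\theta_n}\subseteq G$.
Conversely, consider the model with states $j<2^m$ in which~$j$ has
address $(j,z_j)$ and $N=\{(n,f_j)\}$, where $f_j$ maps $(j',z_{j'})$
to~$j'$ for $j'<j$. By induction on~$j$, all states satisfy~$\theta_n$.
This proves the claim.

Hence $z_j$ is determined by the satisfiability of a formula
$\theta_n\land\bigwedge_lc_l^{u_l}$ of size polynomial in~$m$. If these
formulae could be decided in exponential time, then $z_{<2^m}$ could be
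computed from~$m$ in time $2^{m^{\mathcal O(1)}}$,
contradicting~\ref{incomp} for large~$m$.

We turn to $\GSat(\Lambda)$. Consider the run of type elimination, with
the correct oracle, on an input of length~$s$. By
Lemma~\ref{lem:questions}(2), each $H$-question concerns a set $S(A)$,
where~$A$ is the argument tuple of one of polynomially many modal
subformulae, evaluated over the current set~$U$. Group the questions by
this subformula. Since~$U$ only shrinks, the sets occurring in each
group form a descending chain.

Fix a group, with $|u|=m+1$, in which some set does not clash, and
let~$S_0$ be the first such set. Let $i\le2^m$ be maximal with
$\gr(z_{<i})\subseteq S_0$. Record~$i$ and~$z_i$ as the hint for this
group. All questions of the group before the first occurrence of~$S_0$
have positive answers. From then on, every question `$S\in H(j,b)$?' of
the group has $S\subseteq S_0$. Its answer is negative if $j>i$, and is
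determined by $z_{<i}$ and~$z_i$ if $j\le i$. Moreover, $z_{<i}$ can be
read off from $S_0$ and~$i$.

The hints have polynomial total length. As in the previous proof, they
allow a fixed algorithm to replay the run in exponential time, and to
output~$z_{<i}$ for any group. By~\ref{incomp}, all recorded numbers~$i$
are at most $p(s)$, for a polynomial~$p$ that is independent of the
input. So every question `$S\in H(j,b)$?' in the run with $j>p(s)$ has a
positive answer iff~$S$ clashes. The remaining questions are answered
from $z_{<p(s)+1}$, which is computable in exponential time. Thus the
run can be carried out in exponential time without the oracle and
without hints.
\end{proof}

\section{Conclusion}

For coalgebraic logics with propositional atoms and a support modality,
the $\mu$-calculus has the same complexity as fixpoint-free reasoning
under global assumptions, up to polynomial-time reductions. This gives a
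necessary and sufficient condition for membership in \ExpTime, which is
strictly weaker than the strict one-step criterion. The same condition
suffices over symmetric models, and yields exponential-time bounds for
Presburger constraints with converse and for polynomial inequalities
over random walks on networks. For logics without a support modality, we
obtain a sufficient condition by passing to~$\Lambda^\Box$, and
Theorem~\ref{thm:nosupport} shows that $\GSat(\Lambda)$ itself does not
provide one.

Our translations incur a polynomial blowup, and we do not claim better
running times than those of~\cite{HS24} where the latter apply. The two
separating logics are built for that purpose only. We leave open an
exact criterion for logics without a support modality, and we have not
addressed satisfiability over finite symmetric models.

\end{document}
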